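# How Many Fresh Datasets Does Full-Batch Convex Federated Learning Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning on fresh datasets, a server pays clients to replace their data, while training on old data is free. We determine what these payments buy when distributions do not drift, losses are convex and Lipschitz (possibly nonsmooth), and clients report gradients of their whole datasets. Suppose that training lasts $T$ rounds, the clients hold at least $T$ samples in total, and the budget affords $S$ datasets per client. For fixed $S$ and fixed client weights, the optimal dimension-independent excess loss is**

$$\Theta\big(T^{-\frac12(1-2^{-S})}\big).$$

**Under strong convexity the exponent doubles. Each fresh dataset thus halves the gap to the ideal exponent, and $(1+o(1))\log_2\log_2T$ datasets per client are necessary and sufficient for the rate $O(T^{-1/2})$. Our main result is the lower bound. It covers every adaptive randomized strategy, arbitrarily large datasets, and free access to all earlier datasets. Its hard instances have exponentially large dimension.**

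***Index Terms*—Federated Learning, Data Freshness, Stochastic Convex Optimization, Oracle Lower Bounds.**

## I. Introduction

Federated Learning (FL) [1] trains a shared model from updates that clients compute on private data. Wu et al. [2], [3] considered a server that can also pay clients to collect fresh datasets. They asked how to spend a limited budget so as to minimize the final loss, and they noted that no quantitative link between freshness and loss was evident. They supplied one by assuming that the second moment of a client's gradient is bounded by a linear function of its Age of Information (AoI).

We derive the link from the learning problem itself. Data can go stale without any drift, because the model comes to depend on the samples that trained it. For nonsmooth convex losses in high dimension, this effect persists however large the datasets are. With new data in every round, $T$ rounds give excess loss of order $T^{-1/2}$ [4]. With full-batch gradients of a single dataset, Amir, Carmon, Koren and Livni [5] showed that the optimal order is only $T^{-1/4}$. The localization method of Feldman, Koren and Talwar [6] recovers the faster rate, up to logarithmic factors, from logarithmically many independent batches. To our knowledge, the optimal rate was unknown even for two datasets.

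The difficulty lies in the lower bound. With several datasets, a server can validate one against another, subtract their gradients at the same point, or alternate between them. A hard distribution must defeat all such strategies, although it is fixed before any dataset is drawn. Our contributions are as follows.

- We give a phased algorithm that uses $S$ datasets per client and has excess loss $O(T^{-\frac12(1-2^{-S})}+n^{-1/2})$. Here $n$ is the total number of samples held at one time. The constant is absolute.
- We prove that, in high dimension, no strategy based on whole-dataset gradients has a better exponent of $T$. For $n\ge T$, the bounds differ by a factor $O(S)$ for one client, with a further factor depending on the client weights in general.
- We obtain the corresponding rate $T^{-(1-2^{-S})}$ for strongly convex losses with a fixed strong convexity parameter.

Sec. II defines the problem and Sec. III gives a convergence bound. Sec. IV presents the algorithm and the lower bound, and Sec. V compares the resulting rates. Related work and the conclusion follow in Secs. VI and VII. The theorems are proved in the Appendix.

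## II. System Overview and Problem Formulation

### A. Federated Learning with Data Collection

There are $N$ clients. A dataset of client $i$ consists of $n_i$ independent samples from a fixed distribution $\mathcal P_i$. Each client starts with one dataset and draws another whenever the server pays it $p_i>0$. All datasets are independent. With $n=\sum_i n_i$, the global loss is

$$F(\omega)=\sum_{i=1}^N\frac{n_i}{n}\,\mathbb E_{z\sim\mathcal P_i}f(\omega;z).\tag{1}$$

Models lie in the Euclidean unit ball $\mathcal W\subset\mathbb R^d$, and $F^*=\min_{\mathcal W}F$.

In each of $T\ge2$ rounds, the server may first buy fresh datasets. It then chooses, for each client, a point of $\mathcal W$ and one of the datasets that the client has held. The client returns a subgradient, at that point, of its average loss on that dataset. After round $T$, the server outputs $\omega_{\rm out}\in\mathcal W$. All its choices may be randomized and may depend arbitrarily on earlier replies.

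Methods with several projected full-batch local steps are covered by letting $T$ count gradient evaluations per client. Unrestricted mini-batch sampling is not covered. If a dataset is split into equal disjoint batches, each batch counts as a dataset in our lower bound.

### B. Problem Formulation

Let $\Pi_B$ be the set of strategies whose total payment never exceeds $B$. We seek

$$\mathbf{P1}:\qquad \mathcal E=\sup_d\ \inf_{\pi\in\Pi_B}\ \sup_{f,\mathcal P_1,\dots,\mathcal P_N}\ \big(\mathbb E F(\omega_{\rm out})-F^*\big),\tag{2}$$

where the losses satisfy Assumption 1 below. We write $\mathcal E_\mu$ when they also satisfy Assumption 2. Table I defines the quantities in our results.

**TABLE I. Major Notation**

| Symbol | Meaning |
|---|---|
| $S=1+\lfloor B/\sum_i p_i\rfloor$ | number of datasets affordable for every client |
| $\varepsilon=T^{-\frac12(1-2^{-S})}$ | target rate |
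| $w=\min_i n_i/n$ | smallest client weight |

## III. Convergence Analysis

**Assumption 1.** Every $f(\cdot;z)$ is convex, and its subgradients on $\mathcal W$ have norm at most one.

**Assumption 2** (used only where stated)**.** Every $f(\cdot;z)$ is $\mu$-strongly convex.

Unlike [2], we do not assume smoothness. In particular, hinge and absolute losses are allowed.

Divide training into $J$ phases, and refresh every client between consecutive phases. Let $\hat F_j$ be the average loss on the $n$ samples held in phase $j$, and set $\omega_0=0$. Phase $j$ starts at $x_1=\omega_{j-1}$ and performs

$$x_{k+1}=\operatorname{Proj}_{\mathcal W}\Big[x_k-\frac{v_k+\lambda_j(x_k-\omega_{j-1})}{\lambda_jk}\Big],\qquad k=1,\dots,K_j.\tag{3}$$

Here $v_k\in\partial\hat F_j(x_k)$ is the weighted average of the clients' replies. The phase ends with $\omega_j=x_{K_j+1}$. This is a form of iterative localization [6].

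**Theorem 1** (Convergence Upper Bound)**.** *Under Assumption 1, for any $\lambda_j>0$ and $K_j\ge1$,*

$$\mathbb EF(\omega_J)-F^*\le\frac{\lambda_1}{2}+\sum_{j=1}^{J-1}\frac{2\lambda_{j+1}}{\lambda_j^2K_j}+\frac{2}{\lambda_J\sqrt{K_J}}+\sum_{j=1}^J\frac{2}{\lambda_jn}.\tag{4}$$

*If Assumption 2 also holds, take $\lambda_1=\mu$ and omit the term $\lambda_1(x_k-\omega_0)$ from the first phase. Then (4) holds without its first term.*

The model $\omega_j$ may have a large population loss, but it is close to an unknown point with a small one. The next dataset only has to correct this short displacement.

## IV. Problem Deduction and Algorithm Design

### A. Using the Bound to Choose the Phases

The second term of (4) allows $\lambda_{j+1}$ to be proportional to $\lambda_j^2$. The regularization can therefore grow doubly exponentially, which leads to the following algorithm.

> **Algorithm 1: Refresh and Localize**
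>
> 1. Set $J=\min\{S,\lfloor\log_2T\rfloor\}$ and $q=\max\{T^{2^{-J-1}},\sqrt{T/n}\}$.
> 2. Set $\lambda_1=12q/\sqrt T$. Under Assumption 2, instead set $\lambda_1=\mu$ and modify the first phase as in Theorem 1.
> 3. For $j=1,\dots,J$: refresh all clients if $j>1$, and then run (3) with $K_j=\lfloor2^{-j}T\rfloor$ and $\lambda_j=4^{j-1}q^{2^j-2}\lambda_1$.
> 4. Output $\omega_J$.

**Theorem 2** (Performance of Algorithm 1)**.** *Algorithm 1 uses at most $T$ rounds and pays at most $B$. It achieves*

$$\mathcal E\le18\max\{\varepsilon,n^{-1/2}\},\qquad \mathcal E_\mu\le\frac{160}{\mu}\max\{\varepsilon^2,n^{-1}\}.\tag{5}$$

The algorithm needs only aggregated gradients, and each client stores only its latest dataset. A per-round spending cap, as in [2], can be respected by pausing training during refreshes. If the cap is at least $\max_i p_i$, this adds at most $N(J-1)$ rounds.

### B. Optimality among All Strategies

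**Theorem 3** (Lower Bound)**.** *Let $\gamma=w/(4000S\sqrt N)$. In the whole-dataset gradient model of Sec. II, for all dataset sizes, prices, budgets and horizons,*

$$\mathcal E\ge\gamma\varepsilon.\tag{6}$$

*If $\varepsilon\le\mu\le1/2$, then also*

$$\mathcal E_\mu\ge\frac{\gamma^2\varepsilon^2}{2\mu}.\tag{7}$$

*Both bounds remain valid if each reply carries a fixed finite number of additional bits, such as a rounded loss value.*

In the hard instance, a useful direction of small slope $s_0$ is always reported together with a decoy direction. Following it leaves a residue in the decoys. The population loss penalizes this residue with slope $s_1$, but the dataset that produced the residue cannot see the penalty. Another dataset can see it, and reports it together with new decoys.

For fixed $S$, this process can be forced to continue with $s_{l+1}\asymp\sqrt T\,s_l^2$. The Lipschitz condition permits $s_S=1$, and solving backwards gives $s_0\asymp\varepsilon$. The main work is to show that every correction consumes an entire additional dataset.

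## V. Performance Comparison

Our comparison is analytical. Table II lists the optimal orders given by Theorems 2 and 3 when $n\ge T$ and $N$, $w$ and $\mu\le1/2$ are fixed.

**TABLE II. Optimal Rates with Few Datasets**

| Datasets per client | Convex | Strongly convex |
|---|---|---|
| 1 | $T^{-1/4}$ (see [5]) | $T^{-1/2}$ |
| 2 | $T^{-3/8}$ | $T^{-3/4}$ |
| 3 | $T^{-7/16}$ | $T^{-7/8}$ |
| 4 | $T^{-15/32}$ | $T^{-15/16}$ |

**Corollary 1** (Number of Fresh Datasets)**.** *Fix $N$ and $w$, and let $n\ge T\to\infty$. Then $S\ge\log_2\log_2T$ suffices for $\mathcal E=O(T^{-1/2})$, and $S\ge(1-o(1))\log_2\log_2T$ is necessary.*

*Proof.* We have $\varepsilon\sqrt T=T^{2^{-S-1}}$, which is at most $\sqrt2$ when $S\ge\log_2\log_2T$. Conversely, if $\mathcal E=O(T^{-1/2})$, then (6) gives $T^{2^{-S-1}}\le CS$ for a constant $C$. For $S\le\log_2\log_2T$, this implies $2^{S+1}\ge\log T/\log(C\log_2\log_2T)$. ∎

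The order of the average AoI therefore does not determine the achievable loss in this model. Algorithm 1 keeps its first datasets for $\lfloor T/2\rfloor$ rounds, so its average AoI is $\Theta(T)$, as it is when nothing is refreshed. Yet about $\log_2\log_2T$ refreshes per client improve the loss from order $T^{-1/4}$ to order $T^{-1/2}$.

## VI. Related Work

**Freshness in FL:** The paid-refresh model comes from [2], [3], which select clients by a Whittle index. Dorn et al. [7] study optimal memory windows under drift, and Zhao and Liang [8] study costly data admission and retention. Novoselov et al. [9] analyze sample reuse in smooth federated optimization under interpolation. We consider the nonsmooth setting and count datasets separately from gradient evaluations.

**Generalization under Data Reuse:** The closest result is the single-dataset lower bound of [5]. Lower bounds for gradient descent and multi-pass SGD appear in [10]–[12]. From [5], [10], [11] we take the idea of letting small sample-dependent terms steer a nonsmooth function toward directions on which the sample is misleading. Decoy directions and random rotations are standard in oracle lower bounds [4], [13]. The new part of our proof is the recursive construction that handles several datasets at once.

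**Localization and Batching:** Our upper bound combines localization [6], stability [14], [15] and the usual strongly convex subgradient recursion [16]. Only the parameter schedule is specific to our problem. Agarwal et al. [17] analyze repeated steps on each batch for smooth losses. Doubly exponential schedules also occur in batched bandits and batched optimization [18], [19]. Those works limit adaptivity, whereas all our $T$ rounds are adaptive.

## VII. Conclusion

We determined the optimal exponent of the excess loss, for every refresh budget, in dimension-independent convex FL with whole-dataset gradients and no drift. Each additional dataset per client halves the remaining gap in the exponent. We have not settled the factor $S$ between the convex bounds or the sharp dependence on client weights. Our proof also does not cover polynomial dimension or replies containing exact real-valued losses.

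## Appendix

### A. Proof of Theorem 1

Fix a phase $j$, and write $\lambda=\lambda_j$ and $a=\omega_{j-1}$. Let $\hat\omega_j$ minimize $\hat F_j(\omega)+\frac\lambda2\|\omega-a\|^2$ over $\mathcal W$.

*Optimization error.* The point projected in (3) is a convex combination of $x_k$ and $a-v_k/\lambda$. Since $a\in\mathcal W$, induction gives $\|x_k-a\|\le1/\lambda$. Hence $v_k+\lambda(x_k-a)$ has norm at most $2$. By strong convexity, its inner product with $x_k-\hat\omega_j$ is at least $\lambda\|x_k-\hat\omega_j\|^2$. Therefore

$$\|x_{k+1}-\hat\omega_j\|^2\le\Big(1-\frac2k\Big)\|x_k-\hat\omega_j\|^2+\frac4{\lambda^2k^2}.$$

By induction the left side is at most $4/(\lambda^2k)$, so

$$\|\omega_j-\hat\omega_j\|\le\frac2{\lambda_j\sqrt{K_j}}.\tag{8}$$

*Generalization error.* Condition on all earlier phases. Replace one current sample by an independent copy, and let $\hat\omega'_j$ be the new minimizer. Adding the strong convexity inequalities at the two minimizers gives

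$$\lambda\|\hat\omega_j-\hat\omega_j'\|^2\le\frac2n\|\hat\omega_j-\hat\omega_j'\|.$$

Exchanging each sample with its copy and averaging now yields $\mathbb E[F(\hat\omega_j)-\hat F_j(\hat\omega_j)]\le2/(\lambda n)$.

Let $\hat\omega_0$ minimize $F$. The points $\hat\omega_{j-1}$ and $\omega_{j-1}$ are independent of the current samples. Comparing the regularized objective at $\hat\omega_j$ and $\hat\omega_{j-1}$ gives

$$\mathbb EF(\hat\omega_j)\le\mathbb EF(\hat\omega_{j-1})+\frac{\lambda_j}2\mathbb E\|\hat\omega_{j-1}-\omega_{j-1}\|^2+\frac2{\lambda_jn}.$$

Sum over $j$, using $\|\hat\omega_0\|\le1$ and (8). Since $F(\omega_J)\le F(\hat\omega_J)+\|\omega_J-\hat\omega_J\|$, we obtain (4).

Under Assumption 2, $\hat F_1$ is already $\mu$-strongly convex. Both arguments then apply to the first phase without a regularizer, which removes the term $\lambda_1/2$. ∎

### B. Proof of Theorem 2

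The algorithm uses $\sum_jK_j\le T$ rounds and pays $(J-1)\sum_ip_i\le B$. We have $K_j\ge2^{-j-1}T$, $q^{2^J}\ge\sqrt T$ and $1/n\le q^2/T$. With $A=q^2/(\lambda_1T)$, substitution gives

$$\frac{2\lambda_{j+1}}{\lambda_j^2K_j}\le2^{6-j}A,\qquad\frac2{\lambda_J\sqrt{K_J}}\le4A,\qquad\sum_j\frac2{\lambda_jn}\le3A.$$

Thus (4) is at most $\lambda_1/2+71A\le12q/\sqrt T$ in the convex case. In the strongly convex case it is at most $71q^2/(\mu T)$.

If $J<S$, then $2^{J+1}>T$ and $T^{2^{-J-1}}\le T^{1/T}<3/2$. In all cases, therefore, $q/\sqrt T\le\frac32\max\{\varepsilon,n^{-1/2}\}$. This proves (5). ∎

### C. Proof of Theorem 3

We first treat one client. Until Step 5, $n$ denotes that client's dataset size. Fix $\rho\in(0,1]$ and put

$$K=T+1,\qquad R=16S\sqrt K,\qquad s_l=R^{2^{l-S}-1}\quad(0\le l\le S),\qquad\theta=\frac{\rho s_0}4.$$

Then $s_{l+1}=Rs_l^2$, $s_l\le1$ and $s_0\ge\varepsilon/(23S)$.

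**Proposition 1.** *For every $\nu\in(0,1)$, there are a dimension $d$ and a random instance with the following properties. Its losses are nonnegative, convex and $5$-Lipschitz, and they vanish at a common point of norm $\rho$. Every randomized strategy that makes at most $T$ queries in $\mathcal W$ to $S$ datasets satisfies $F(\omega_{\rm out})\ge\theta/2$ with probability at least $1-\nu$.*

Samples are uniform on $Z=\{1,\dots,m\}$, where $m\ge4(Sn)^2/\nu$. Define decreasing scales by

$$\delta_1=\frac\theta5,\qquad\tau_k=\frac{\delta_k}{24mT},\qquad\delta_{k+1}=\frac{\tau_k^2}{3m}\qquad(1\le k\le S).\tag{9}$$

The main construction assumes

$$R^{2^{-S}}\ge4S,\tag{10}$$

which implies $s_{l+1}\ge4Ss_l$. The other case is treated at the end of Step 3.

#### Step 1: The losses

*A finite tree.* Nodes are either *gates* or *decoy nodes*. Each node $h$ has a depth and a set $W(h)\subseteq Z$.

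- The root $o$ is a gate of depth $0$, with $W(o)=\emptyset$.
- A node $h$ of depth $k-1<S$ has a decoy child $hU$ for each nonempty $U\subseteq Z\setminus W(h)$. This child has depth $k$, and $W(hU)=W(h)\cup U$.
- Each decoy node $c$ also has one gate child $c*$, with the same depth and the same set $W$.

The *block* of a gate $g$ consists of $g$ and the descendants reached from it without entering another gate. The *level* of a node is $l(h)=\min\{S,\lfloor|W(h)|/n\rfloor\}$.

*Coordinates.* Take an orthonormal basis of a space $\mathbb R^D$ consisting of:

- one vector $u_0$;
- one vector $u_g$ for each gate $g$;
- vectors $e_{c,1},\dots,e_{c,K}$ for each decoy node $c$;
- one vector $\zeta_{h,z}$ for each node $h$ and each $z\in Z$.

For decoy nodes put $u_c=K^{-1/2}\sum_te_{c,t}$. For all nodes put $u_{h,z}=u_h+\zeta_{h,z}$.

*Scores.* For $h$ of depth $k-1<S$ and any $U\subseteq Z\setminus W(h)$, define the affine function of $y\in\mathbb R^D$

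$$\Gamma_h(U)=\sum_{z\in U}\big(-\langle\zeta_{h,z},y\rangle-2\tau_k\big)+\frac{\tau_k}m|U|^2.\tag{11}$$

Set $\Psi_g=0$ at each gate, and recursively

$$\Psi_{hU}=\Psi_h+\tau_k\Gamma_h(U)-\delta_k.\tag{12}$$

If all coordinates $\langle\zeta_{h,z},y\rangle$ vanish, then $\Gamma_h(U)\le0$ and hence $\Psi_{hU}\le\Psi_h$.

*Affine pieces.* Define

$$\sigma_o=s_0(\rho-\langle u_0,y\rangle),\qquad\sigma_{c*}=-s_{l(c)}\langle u_{c,z},y\rangle,\qquad b_g=\sigma_g-\langle u_{g,z},y\rangle-\delta_1.$$

The block of $g$ has the following pieces:

$$\begin{array}{ll}
\text{gate piece:}&b_g+2\langle u_{g,z},y\rangle,\\[2pt]
\text{decoy pieces:}&b_g+\Psi_c+\langle e_{c,t},y\rangle\quad(c\text{ a decoy node of the block},\ t\le K),\\[2pt]
\text{floor piece:}&b_g-3\delta_1.
\end{array}\tag{13}$$

These formulas are defined for all $z$, but the pieces are *available* to $z$ only if $z\notin W(g)$. There is also a zero piece, which is always available.

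Give each nonzero piece $P$ an independent offset $\xi_P$, uniform on $[0,\delta_{S+1}/2]$ and common to all $z$. The zero piece has offset zero. Define

$$f_0(y;z)=\max_{P\text{ available to }z}\{P(y;z)-\xi_P\}.\tag{14}$$

Since $\|\nabla\Psi_c\|\le\sqrt m\sum_k\tau_k\le1$, every piece has gradient norm at most $2\sqrt2+2<5$. Also, $f_0\ge0$ and $f_0(\rho u_0;z)=0$.

#### Step 2: Which pieces can be revealed

Fix disjoint sets $\mathcal D_1,\dots,\mathcal D_S\subset Z$, each of size $n$. Call a node *genuine* if every set $U$ on its path from the root is a union of these datasets. The *genuine pieces* are the zero piece and the gate and decoy pieces of genuine nodes. Floor pieces are never genuine.

A genuine piece is available either to all of $\mathcal D_j$ or to none of it. In the first case, call the average of its gradient over $\mathcal D_j$ a *genuine reply*. Call $y$ *reachable* if $\|y\|\le1$ and $y$ is a linear combination of at most $T$ genuine replies.

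**Lemma 1.** *Let $y$ be reachable. Each genuine piece takes the same value at $y$ for all $z\in\mathcal D_j$. Moreover, for $z\in\mathcal D_j$, every maximizer in (14) is genuine.*

*Proof.* Write $\varphi_h(z)=\langle\zeta_{h,z},y\rangle$. Genuine replies, and hence $y$, have two properties.

**(a)** All coordinates belonging to nongenuine nodes vanish.

**(b)** The function $\varphi_h$ is constant on each dataset. It vanishes on $W(h)$ and outside the datasets.

Property (b) gives the first assertion. For the second, ignore the offsets. We show that each available nongenuine piece lies at least $\delta_{S+1}$ below some available genuine piece. The offsets cannot close this gap.

In the block of a nongenuine gate, (a) makes every piece at most $-\delta_1$, so the zero piece suffices. Now fix a genuine gate $g$ with $z\notin W(g)$. Let $h$ be a genuine node of its block, of depth $k-1$.

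*Claim A. If $k\le S$ and $\min_{z'}\varphi_h(z')\ge-2\tau_k$, then some genuine piece of $h$ is at least $b_g+\Psi_h-\delta_k/2$.*

Fix a representation of $y$ by at most $T$ replies. Since $K>T$, each decoy node $c$ has an index $t_c$ whose piece is not used. The total coefficient of the piece $(c,t)$ is then $\langle e_{c,t}-e_{c,t_c},y\rangle$, which has absolute value at most $2$.

Let $\tilde u_h=u_h$ for a gate, and $\tilde u_h=\sqrt K e_{h,t_h}$ for a decoy node. The vector $\tilde u_h-\sum_{z'}\zeta_{h,z'}$ is orthogonal to every $u_{h,z'}$. It is also orthogonal to every other term of the replies used, except for the score terms $-\tau_k\sum_{z'\in U}\zeta_{h,z'}$. Each decoy piece contains at most one such term. Thus

$$\Big|\langle\tilde u_h,y\rangle-\sum_{z'}\varphi_h(z')\Big|\le2Tm\tau_k,\tag{15}$$

and $\langle\tilde u_h,y\rangle\ge-4Tm\tau_k$. For a decoy node, the piece $(h,t_h)$ proves the claim. For a gate, we get $2\langle u_{h,z},y\rangle\ge-12Tm\tau_k=-\delta_k/2$, which also proves it.

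*Claim B. If $k\le S$ and $U\subseteq Z\setminus W(h)$ is not a union of datasets, then*

$$\Gamma_h(U)\le\max_{U'\subseteq Z\setminus W(h)}\Gamma_h(U')-\tau_k/m.\tag{16}$$

Here the empty set counts as a union. If $U$ contains a point outside all datasets, deleting that point increases $\Gamma_h$ by $2\tau_k-\tau_k(2|U|-1)/m\ge\tau_k/m$. Otherwise, some dataset disjoint from $W(h)$ contains both a point $z_1\in U$ and a point $z_2\notin U$. By (b),

$$\Gamma_h(U\setminus\{z_1\})+\Gamma_h(U\cup\{z_2\})-2\Gamma_h(U)=2\tau_k/m.$$

One of these two changes therefore gains at least $\tau_k/m$. This proves the claim.

*Comparing the pieces.* Let $M(h)$ be the largest value of a genuine piece of $h$ or of its descendants within the block, minus $b_g+\Psi_h$. We prove by downward induction on depth that

$$M(h)\ge-2\delta_k.\tag{17}$$

At depth $S$, the set $W(h)$ contains all datasets. Since $z\notin W(g)$, the node $h$ is a decoy node. No genuine reply comes from the block of $h*$, so $\langle e_{h,t_h},y\rangle=0$ and $M(h)\ge0$.

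At a smaller depth, let $U^*$ maximize $\Gamma_h$. By Claim B, $U^*$ is a union of datasets. Consider also any decoy piece in the block whose first nongenuine node on the path from $g$ is $hU$. By (a) and (12), its value minus $b_g+\Psi_h$ is at most

$$\tau_k\Gamma_h(U)-\delta_k.\tag{18}$$

- Suppose $U^*=\emptyset$. Then $\Gamma_h\le0$. Testing singletons and using (b) gives $\varphi_h\ge-2\tau_k$. Claim A yields $M(h)\ge-\delta_k/2$, while (18) is at most $-\delta_k$.
- Suppose $U^*\ne\emptyset$. Then $hU^*$ is genuine, and induction gives
$$M(h)\ge\tau_k\Gamma_h(U^*)-\delta_k-2\delta_{k+1}\ge-2\delta_k.$$
By (16) and (9), the quantity (18) is at most $\tau_k\Gamma_h(U^*)-\delta_k-3\delta_{k+1}$.

Both cases establish (17) and a gap of at least $\delta_{S+1}$. Every nongenuine decoy piece of the block is covered by some $h$. Finally, $M(g)\ge-2\delta_1$, so the floor piece lies at least $\delta_1$ below a genuine piece. ∎

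#### Step 3: Reachable models have large population loss

**Lemma 2.** *If $y$ is reachable and $z$ lies in none of the datasets, then $f_0(y;z)>\theta$.*

*Proof.* Suppose $f_0(y;z)\le\theta$, and fix a representation of $y$. Let $\alpha_h$ be the total coefficient of replies from pieces of node $h$. For a gate $g$, let $\beta_g$ be the sum of $\alpha_c$ over the decoy nodes of its block. Put $r_o=\rho$ and $r_{c*}=-\alpha_c/\sqrt K$.

Let $g$ be a genuine gate of level $l$. Its block is available to $z$, and all $\varphi_h(z)$ vanish. Reading the gradients from (13), we get

$$\langle u_g,y\rangle=\alpha_g-\beta_g,\qquad\sigma_g=s_lr_g+s_l^2(\alpha_g+\beta_g).$$

The gate and floor pieces give $\sigma_g\pm\langle u_g,y\rangle\le\theta+5\delta_1=2\theta$. Since $s_l\le1$, it follows that

$$s_lr_g+2s_l^2\beta_g=\sigma_g-s_l^2\langle u_g,y\rangle\le2\theta.\tag{19}$$

Call a genuine gate $g$ of level $l$ *loaded* if $s_lr_g\ge4\theta$. The root is loaded. For a loaded gate, (19) gives $\beta_g\le-\theta/s_l^2$.

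For each $a\ge1$, the block has at most $2^{a-1}S^a$ genuine decoy nodes of level $l+a$. Indeed, such a node is specified by listing $a$ datasets and cutting the list into consecutive groups. Since $\sum_{a\ge1}2^{a-1}S^a(4S)^{-a}<1$, some genuine decoy node $c$ in the block, of level $l+a$ with $a\ge1$, satisfies

$$-\alpha_c\ge\frac{\theta}{s_l^2(4S)^a}.$$

By (10), $s_{l+a}\ge(4S)^{a-1}Rs_l^2$. Therefore

$$s_{l+a}\,r_{c*}\ge\frac{R\theta}{4S\sqrt K}=4\theta.$$

So every loaded gate leads to a loaded gate of strictly higher level. This is impossible, because levels are at most $S$. ∎

*The case in which (10) fails.* Now $s_0<1/(4\sqrt K)$. Replace the construction by the zero piece and the $K$ pieces $\rho/\sqrt K-y_t$ on $\mathbb R^K$, with offsets as before. Declare all pieces available and genuine. Lemma 1 is then immediate.

A reachable $y$ has a zero coordinate, so $f_0(y;z)\ge\rho/\sqrt K-\delta_1>\theta$. Thus Lemma 2 holds too. The losses vanish at $\rho K^{-1/2}(1,\dots,1)$, which has norm $\rho$.

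#### Step 4: Arbitrary randomized strategies

Let $O:\mathbb R^D\to\mathbb R^d$ be a uniformly random linear isometry, independent of the offsets. The instance is

$$f(\omega;z)=f_0(O^\top\omega;z).$$

Equivalently, a data point is a list of affine functions, and its loss is their maximum.

Draw all $S$ datasets in advance. Their $Sn$ samples are distinct with probability at least $1-\nu/4$. Condition on such datasets and on the strategy's private randomness. We may assume that the strategy makes exactly $T$ queries and is defined on all sequences of replies.

A *script* is a sequence $(P_t,j_t)_{t\le T}$ of pieces and dataset indices. If replies carry additional bits, the script specifies those too. The number of scripts is finite and does not depend on $d$.

For a fixed script, let $v_t$ be the average of $\nabla P_t(\cdot;z)$ over $z\in\mathcal D_{j_t}$. Feed the strategy the replies $Ov_1,\dots,Ov_T$, whatever it asks. Let $x_1,\dots,x_T$ be its query points and $x_{T+1}$ its output. Put

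$$V_t=\operatorname{span}(v_1,\dots,v_{t-1}),\qquad \bar y_t=\operatorname{Proj}_{V_t}O^\top x_t.$$

These scripted quantities do not depend on the offsets. For a number $\eta\in(0,\theta/20]$, consider two events, each required for all scripts and all $t\le T+1$.

**(E1)** For each $z\in Z$, the values $P(\bar y_t;z)-\xi_P$ of distinct pieces differ by more than $10\eta$.

**(E2)** $\|O^\top x_t-\bar y_t\|\le\eta$.

Each comparison in (E1) fails with probability at most $40\eta/\delta_{S+1}$, because at least one of its offsets is independent and uniform. The number of comparisons does not depend on $d$. Choose $\eta$ so small that (E1) fails with probability at most $\nu/4$.

For (E2), note that $V_t$ is fixed by the script, and $x_t$ depends on $O$ only through $O|_{V_t}$. Given this restriction, $O$ maps each unit vector of $V_t^\perp$ to a uniform unit vector in $(OV_t)^\perp$. Hence

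$$\mathbb E\|O^\top x_t-\bar y_t\|^2\le\frac D{d-T}.$$

By Markov's inequality and a union bound, (E2) fails with probability at most $\nu/4$ for sufficiently large $d$. Neither $\eta$ nor $d$ depends on the strategy or on the datasets.

Suppose both events hold. We show by induction that every actual reply is $O$ times a genuine reply. If this holds before query $t$, then the actual run agrees with a script up to that query, and $\bar y_t$ is reachable.

By Lemma 1 and (E1), all samples in the queried dataset have the same unique maximizing piece at $\bar y_t$, and this piece is genuine. The pieces are $5$-Lipschitz, so by (E2) it remains the unique maximizer at $O^\top x_t$. The dataset's loss is therefore differentiable at $x_t$, and its gradient is $O$ times a genuine reply. This completes the induction.

In particular, $\bar y_{T+1}$ is reachable. Lemma 2, (E2) and nonnegativity give

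$$F(\omega_{\rm out})\ge\Big(1-\frac{Sn}m\Big)(\theta-5\eta)\ge\frac\theta2.$$

The total failure probability is less than $\nu$, which proves Proposition 1. ∎

#### Step 5: Several clients and an adaptively spent budget

Give the clients independent instances from Proposition 1, with dataset sizes $n_i$ and $\nu=1/(2N)$, on disjoint blocks of coordinates. Divide all losses by $10$ and add $\frac\mu2\|\omega\|^2$, taking $\mu=0$ in the convex case. For $\mu\le1/2$, Assumption 1 holds. For $\mu>0$, so does Assumption 2.

Fix a client $i$. Regard all other instances and datasets as the strategy's private randomness, and halt the strategy if it requests an $(S+1)$-st dataset from client $i$. The gradient of the quadratic term is known, so Proposition 1 applies to this simulation. Thus, with probability at most $1/(2N)$, client $i$ uses at most $S$ datasets and has unregularized population loss below $\theta/20$.

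Since $S\sum_ip_i>B$, every run has a client that uses at most $S$ datasets. By a union bound, the unregularized global loss is at least $w\theta/20$ with probability at least $1/2$. Its expectation is therefore at least

$$\frac{w\theta}{40}=\frac{w\rho s_0}{160}\ge\frac{w\rho\varepsilon}{4000S}=\gamma\varepsilon\rho\sqrt N.$$

All unregularized losses vanish at a common point of norm $r=\rho\sqrt N$. Whenever $r\le1$, we conclude that

$$\mathbb E\big[F(\omega_{\rm out})-F^*\big]\ge\gamma\varepsilon r-\frac\mu2r^2.$$

Take $r=1$ in the convex case and $r=\gamma\varepsilon/\mu\le1$ in the strongly convex case. The expectation includes the random instance, so for each strategy some fixed instance attains the bound. This proves (6) and (7). ∎
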